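# Probabilistic Model Checking against Unambiguous Pushdown Automata: The Complemented and the Noncritical Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a finite Markov chain with rational transition probabilities satisfies a specification given as an unambiguous Büchi pushdown automaton. The automaton need not be deterministic, and its input need not determine the shape of its stack. We prove that this probability is algebraic and exactly computable in two cases. In the first, the complement of the specification is also given by an unambiguous automaton. In the second, no complement is given, but the instance is *noncritical*: the recurrent cycles of the product have finite mean length, a decidable condition. For noncritical instances we obtain the probability from the behavior of the automaton on periodic words. Positivity is then in PSPACE, and comparison with a rational threshold is in 2-EXPSPACE.

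Under the same hypotheses, the results extend to probabilistic operator precedence automata, checked against unambiguous operator precedence specifications that keep a private stack in each frame. For critical instances without a complement, we obtain only convergent upper bounds.

## 1 Introduction

Context-free specifications describe matching calls and returns, balanced use of resources, and other requirements that finite automata cannot express. Algorithms for checking such properties of infinite runs of probabilistic systems rely on the input determining the stack operations of the specification. The automaton is deterministic, visibly pushdown [10, 20], or governed by an operator precedence matrix [18].

Pontiggia, Bartocci and Chiari [18] check probabilistic operator precedence automata (pOPA) against complete *separated* operator precedence Büchi automata (ωOPBA). These automata make guesses that the rest of the input resolves uniquely, and the authors propose unambiguous automata as a next step. In their setting, all runs on a word still push and pop at the same moments. We ask whether uniqueness of the accepting run suffices when the stack operations are guessed too.

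**Unambiguous Specifications.** A Büchi pushdown automaton (BPDA) is *unambiguous* if no word has two accepting runs. Such automata define languages of every finite Borel rank, whereas deterministic ones define only Boolean combinations of $\Pi^0_2$ sets [13, 14]. Determinization is therefore unavailable.

Two neighboring problems are understood. On finite words, the Chomsky–Schützenberger equations give the probability of an unambiguous context-free language [6, 7]. On infinite words without a stack, unambiguous automata can be checked in polynomial time [1]. The combination has a difficulty of its own.

**Motivating Example.** A source emits $a$ with probability $2/3$ and $b$ with probability $1/3$. Let $D$ be the Dyck language in which $a$ opens and $b$ closes. Let $V=aD$, and let $\widetilde V$ be its mirror image.

The language $V^\omega$ says that the excess of $a$'s over $b$'s stays positive and tends to infinity. The language $\widetilde V^\omega$ says that the excess is unbounded above. Both have unique factorizations, and the two grammars yield identical polynomial equations. Yet the probabilities are $1/3$ and $1$. In both cases, unfolding the $\omega$-power gives only the equation $c=c$.

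Without a stack, this missing constant is found from sets of states that are reachable on a common word [1]. For pushdown automata, reachability on a common word is an intersection problem for context-free languages, which is undecidable in general.

**Our approach.** We decompose the specification into disjoint sets $U_jV_j^\omega$ with unique factorizations. On each set, the probability measure is an unknown constant $c_j$ times a computable measure. We then determine the constants in two ways, neither of which follows two runs at once.

If the complement is also decomposed, the computable measures are linearly independent and their combination is known. Finitely many cylinders then determine the constants.

Without a complement, suppose that the words of $V_j$ have total probability one and finite mean length $m_j$. We define a function $\Phi$ on infinite words that is at most $m_jc_j$ everywhere, with equality almost everywhere. We show that equality also holds at a periodic word that can be found effectively. At that word, $\Phi$ is the total weight of an unambiguous language of finite words.

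**Complexity.** Table 1 summarizes the bounds. We prove no complexity bound for the complemented case. Unambiguity and complementarity are promises on the input, while noncriticality can be checked.

*Table 1. Deciding whether the satisfaction probability is at least $\varrho$.*

| Specification | Model | Status | Reference |
|---|---|---|---|
| Unambiguous Büchi automaton | Markov chain | NC | [1] |
| Deterministic BPDA | Markov chain | PSPACE | via [12] |
| Complete separated ωOPBA | pOPA | PSPACE | [18] |
| Unambiguous BPDA, complemented | Markov chain | decidable | Theorem 4.2 |
| Unambiguous BPDA, noncritical | Markov chain | 2-EXPSPACE | Theorem 4.12 |
| Unambiguous BPDA, unrestricted | Markov chain | co-semidecidable | Corollary 3.4 |
| Union of two deterministic BPDA | Markov chain | undecidable | Remark 4.14 |

**Related Work.** Separated automata were used for Markov chains by Couvreur, Saheb and Sutre [9], and general unambiguous automata by Baier et al. [1]. In [9, 18], completeness supplies a normalizing equation. Our complemented case develops that idea.

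Cutting a pushdown run at positions below which the stack never falls is standard [11, 12, 18]. Our decomposition is an unambiguous form of the $\omega$-Kleene theorem [8]. Relations between the mean length of a code and the weights of its contexts are classical for thin codes [3, Ch. 13], and $\Phi$ is a quantity of this kind. Context-free codes need not be thin: every word is a factor of some word of $aD$. The passage from finite mean to exponential tails is known for probabilistic pushdown automata [4].

We know of no earlier algorithm for the measure of unambiguous context-free $\omega$-languages in either of our two cases.

**Contribution.** For unambiguous BPDA, we prove:

- (a) algebraicity and exact computability of the satisfaction probability for complemented instances, including critical ones;
- (b) the same for noncritical instances without a complement, with elementary complexity bounds;
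- (c) approximability to any precision for Boolean combinations of specifications of these two kinds, even when their stacks are unrelated.

We do not settle the case of critical instances without a complement.

**Organization.** Section 2 gives background, and Section 3 reduces model checking to finding the constants $c_j$. Section 4 computes them, and Section 5 concludes. The appendix contains two routine proofs.

## 2 Background

We write $y[i,j)$ for the factor of $y$ at positions $i,\dots,j-1$, counting from zero. The cylinder $w\Sigma^\omega$ is denoted by $[w]$, and $\mathbf 1(\cdot)$ is the indicator of a condition. To *compute* a real algebraic number means to give an integer polynomial and an isolating interval. Arithmetic and comparisons on such numbers are effective [2].

### 2.1 Büchi Pushdown Automata

**Definition 2.1.** A BPDA is a tuple $\mathcal B=(\Sigma,Q,\Gamma,\bot,I,F,\delta)$. Here $\Sigma$ and $\Gamma$ are finite input and stack alphabets, $\bot\in\Gamma$, and $I,F$ are subsets of the finite state set $Q$. A transition $(q,X,a,q',\alpha)\in\delta$ reads $a\in\Sigma\cup\{\varepsilon\}$, moves from $q$ to $q'$, and replaces the top symbol $X$ by $\alpha\in\Gamma^{\le2}$.

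A *run* is an infinite sequence of consecutive transitions starting in a state of $I$ with stack $\bot$. It is *accepting* if it reads an infinite word and visits $F$ infinitely often. The words read by accepting runs form $L(\mathcal B)$. The automaton is *unambiguous* if each word has at most one accepting run.

### 2.2 Masses of Unambiguous Languages

Give each letter a positive rational weight $\mu(a)$, and extend $\mu$ multiplicatively to words. For $W\subseteq\Sigma^*$ and $t>0$, put
$$\|W\|_t=\sum_{w\in W}\mu(w)t^{|w|}.$$
The *mass* of $W$ is $\|W\|=\|W\|_1$.

Apart from the empty word, an unambiguous grammar can be converted in polynomial time to an unambiguous grammar in Chomsky normal form without useless nonterminals. We always assume this form. We write $S$ for the start symbol and $L_X$ for the language of a nonterminal $X$. The vector $(\|L_X\|_t)_X$ is the least solution over $[0,\infty]$ of $x=\Psi_t(x)$, where
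$$\Psi_t(x)_X=t\sum_{X\to a}\mu(a)+\sum_{X\to YZ}x_Yx_Z. \tag{1}$$
Quantifier elimination over the reals gives the following standard fact; see [6, 7].

**Proposition 2.2.** Given an unambiguous grammar, one can decide whether the mass of its language is finite. If it is finite, it is algebraic and can be computed.

We use the standard closure of unambiguous grammars under intersection with deterministic finite automata, inverse letter-to-letter morphisms, and products with unique factorization. These constructions have polynomial size. In particular, we may mark some letters with a bar, restrict the marked words by a deterministic automaton, and give barred letters their own weights.

## 3 The Support Decomposition

### 3.1 From Models to Independent Letters

An *instance* $(\mathcal A,\mathcal B)$ consists of a model with rational transition probabilities and an unambiguous specification. We allow two kinds.

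1. $\mathcal A$ is a finite state-labeled Markov chain, and $\mathcal B$ is a BPDA.
2. $\mathcal A$ is a pOPA, and $\mathcal B$ is an ωOPBA *with private stack* over the same precedence alphabet.

For pOPA and ωOPBA we use the definitions of [18]. A private stack adds $\varepsilon$-moves that inspect the top of the stack and push or pop symbols of a separate alphabet. Ordinary push and shift moves ignore these symbols. An ordinary pop is enabled only when no private symbol lies above the symbol it removes. Accepting runs must read the whole input. Such a specification can check a context-free property of the events local to each procedure invocation.

**Proposition 3.1.** From an instance one can construct, in polynomial time, an alphabet $\Omega$ with a positive rational distribution $\mu$ and an unambiguous BPDA $\mathcal A\otimes\mathcal B$ over $\Omega$ such that
$$L(\mathcal A\otimes\mathcal B)=\mathrm{tr}^{-1}(L(\mathcal B)).$$
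Here $\Omega$, $\mu$ and the map $\mathrm{tr}$ depend only on $\mathcal A$, and $\mathrm{tr}$ carries the product measure on $\Omega^\omega$ to the trace distribution of $\mathcal A$.

*Proof.* Represent each transition distribution of $\mathcal A$ by a partition of $[0,1)$ into intervals. Let $\Omega$ be the common refinement of these partitions, weighted by length. A word $x\in\Omega^\omega$ determines a run of $\mathcal A$, one letter per move. Let $\mathrm{tr}(x)$ be its trace.

For a Markov chain, the product stores the current state of $\mathcal A$ in its control and feeds the labels to $\mathcal B$.

For a pOPA, the ordinary moves of $\mathcal A$ and $\mathcal B$ have the same kinds in the same order [18, Sections 3 and 5.2]. The product keeps the pair of topmost ordinary symbols in its control. It saves this pair on the stack at a push and restores it at the matching pop. Private symbols lie between the saved pairs.

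In both cases, accepting runs of the product on $x$ correspond bijectively to accepting runs of $\mathcal B$ on $\mathrm{tr}(x)$. ∎

From now on, $\mu$ is a positive rational distribution on $\Sigma$, and also denotes the product measure on $\Sigma^\omega$. We seek $\mu(L)$, where $L$ is the language of an unambiguous BPDA.

### 3.2 Decomposing Accepting Runs

**Proposition 3.2.** One can construct, in polynomial time, unambiguous grammars for finitely many nonempty languages $U_j\subseteq\Sigma^*$ and $V_j\subseteq\Sigma^+$ such that
$$L=\bigcup_j U_jV_j^\omega.$$
Moreover, each word of $L$ determines uniquely an index $j$ and a factorization $uv_1v_2\cdots$ with $u\in U_j$ and $v_i\in V_j$.

The proof is in Appendix A.1. The words of $V_j$ label cycles through an accepting node of a finite graph that summarizes runs, like the support graph in [18].

Each $V_j$ is an *$\omega$-code*: no infinite word has two factorizations over it. In particular it is a code, so $\|V_j\|\le1$ by the Kraft–McMillan inequality [3, Ch. 2]. The set $V_j^\omega$ is Borel, being an injective continuous image of the Polish space $V_j^{\mathbb N}$ [17, Theorem 15.1].

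### 3.3 Normalizing Constants

**Lemma 3.3.** Let $V$ be an $\omega$-code and $c=\mu(V^\omega)$. If $\|V\|<1$, then $c=0$. If $\|V\|=1$, let $\nu$ be the law of an infinite concatenation of independent words, each $v\in V$ being drawn with probability $\mu(v)$. Then, for every Borel set $E$,
$$\mu(E\cap V^\omega)=c\,\nu(E),\qquad\text{and}\qquad c=\inf_{w:\,\nu([w])>0}\frac{\mu(w)}{\nu([w])}. \tag{2}$$

*Proof.* For every $n$, the set $V^\omega$ is the disjoint union of the sets $uV^\omega$ with $u\in V^n$. Taking $n=1$ gives $c=\|V\|c$, which proves the first claim.

Let $\|V\|=1$. Taking $n=|w|$ gives
$$\mu([w]\cap V^\omega)=c\,\|V^n\cap w\Sigma^*\|=c\,\nu([w]).$$
Cylinders determine finite measures, so the first identity follows. It also shows that the infimum $c'$ in (2) is at least $c$.

Conversely, $c'\nu\le\mu$ holds on cylinders, and hence on all Borel sets. Since $\nu(V^\omega)=1$, we get $c'\le c$. ∎

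Put $c_j=\mu(V_j^\omega)$ and
$$J=\{j:\|V_j\|=1,\ \|U_j\|<\infty\}.$$
The set $J$ is computable by Proposition 2.2. If $j\notin J$, then $c_j=0$, either by Lemma 3.3 or because $\sum_{u\in U_j}\mu(u)c_j\le1$.

For $j\in J$, let $\nu_j$ be the law associated with $V_j$, and define
$$\lambda_j(E)=\sum_{u\in U_j}\mu(u)\,\nu_j(\{y:uy\in E\}).$$
This measure is concentrated on $U_jV_j^\omega$ and has total mass $\|U_j\|>0$. Its cylinder values
$$\lambda_j([w])=\|U_jV_j^{|w|}\cap w\Sigma^*\|$$
are computable algebraic numbers. Proposition 3.2 and Lemma 3.3 give
$$\mu(E\cap L)=\sum_{j\in J}c_j\lambda_j(E). \tag{3}$$
Only the constants $c_j$ remain unknown.

**Corollary 3.4.** For every instance, the satisfaction probability is the limit of a computable nonincreasing sequence of algebraic numbers. Hence it is semidecidable whether it is below a given rational.

*Proof.* Restrict each infimum in (2) to words of length at most $n$, and substitute in (3) with $E=\Sigma^\omega$. ∎

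## 4 Model Checking against Unambiguous Pushdown Automata

**Definition 4.1.** An instance $(\mathcal A,\mathcal B)$ is *complemented* if it comes with a second instance $(\mathcal A,\mathcal B')$ such that $L(\mathcal B)$ and $L(\mathcal B')$ are disjoint and their union has probability one.

It is *noncritical* if, in the decomposition of $\mathcal A\otimes\mathcal B$, every $V_j$ of mass one has finite mean length
$$m_j=\sum_{v\in V_j}|v|\,\mu(v).$$

The number $m_j$ is the mass of $\{p\bar s:ps\in V_j,\ s\ne\varepsilon\}$, where barred letters keep their weights. Noncriticality is therefore decidable. It is analogous to positive almost-sure termination of recursive programs. It always holds for Markov chains with finite-state specifications, and Appendix A.1 gives a more general sufficient condition.

### 4.1 Complemented Instances

**Theorem 4.2.** For complemented instances, the constants $c_j$ and the satisfaction probability are algebraic and can be computed.

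*Proof.* Decompose both products, and let $J$ be the disjoint union of the two index sets. Adding the two identities (3) yields
$$\sum_{j\in J}c_j\lambda_j([w])=\mu(w)\qquad(w\in\Sigma^*). \tag{4}$$

We claim that the vectors $(\lambda_j([w]))_{j\in J}$ span $\mathbb R^J$. Suppose that $x\in\mathbb R^J$ is orthogonal to all of them. The finite signed measure $\sum_jx_j\lambda_j$ then vanishes on cylinders, so it is zero. The sets $U_jV_j^\omega$ are pairwise disjoint. Evaluating the measure on the $j$-th set gives $x_j\|U_j\|=0$, so $x=0$.

Enumerate words $w$ and compute their vectors until the rank reaches $|J|$. By the claim, this terminates. The corresponding equations (4) have algebraic coefficients, and $(c_j)_j$ is their unique solution. Equation (3) gives the probability. ∎

**Example 4.3 (Running example).** For $V=aD$ from Section 1, an almost-sure complement of $V^\omega$ is $U_2\Sigma^\omega$, where $U_2=\{b\}\cup aDb$. The mass of $D$ is the least root of $x=1+\frac29x^2$, namely $3/2$. Thus $\|V\|=1$ and $\|U_2\|=2/3$. The words $b$ and $\varepsilon$ give the equations $c_2/3=1/3$ and $c_1+2c_2/3=1$. Hence $\mu(V^\omega)=c_1=1/3$.

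### 4.2 Noncritical Instances

**Theorem 4.4.** For noncritical instances, the constants $c_j$ and the satisfaction probability are algebraic and can be computed.

#### 4.2.1 Algorithm

Fix an $\omega$-code $V$ of mass one and finite mean length $m$, given by an unambiguous grammar. Put $c=\mu(V^\omega)$. For nonempty words $w$ and infinite words $y$, define
$$\sigma(w)=\|\{p:pw\in V\}\|,\qquad N(w)=\sum_{(p,s):\,pws\in V}\mu(p)\mu(s),$$
$$\Phi(y)=\sum_{k\ge1}\sigma(y[0,k))\;\mathbf 1\bigl(y[k,\infty)\in V^\omega\bigr).$$
Thus $N(w)$ weighs the ways of placing $w$ inside a single word of $V$. The function $\Phi$ weighs the factorizations of $y$ whose first factor may have begun before $y$.

Let $g$ be the number of nonterminals. For each nonterminal $X$, fix a shortest word $u_X\in L_X$ and a shortest terminal context $S\Rightarrow^*\alpha_XX\beta_X$. Put
$$K=\max_{X,Y}\frac1{\mu(\alpha_X\beta_Xu_Y)}.$$

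**Definition 4.5.** A word $v$ of length $2\ell\ge2$ is *good* if every factor $w$ of $v^\omega$ with $\ell\le|w|\le2\ell$ satisfies
$$N(w)\le\frac1{2gK\ell}.$$

**Theorem 4.6.** A good word exists, and every good word $v$ satisfies
$$\mu(V^\omega)=\frac{\Phi(v^\omega)}m.$$

We prove Theorem 4.6 in Section 4.2.2. First we derive the algorithm.

*Proof of Theorem 4.4.* By (3), it suffices to compute $c$ for each $V=V_j$ of mass one.

The number $N(w)$ is the mass of $\{p\bar ws:pws\in V\}$, with weight one on barred letters. Goodness is therefore decidable, and enumeration finds a good word $v$, of length $2\ell$.

The factors of $v^\omega$ that belong to $V$ are shorter than $\ell$, by Lemma 4.10 below. Form a graph on the residues modulo $2\ell$, with an edge from $i$ to $i+|w|$ whenever a word $w\in V$ occurs at position $i$. The suffix $v^\omega[k,\infty)$ belongs to $V^\omega$ exactly when the residue of $k$ reaches a cycle. Consequently,
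$$T=\{v^\omega[0,k):k\ge1,\ v^\omega[k,\infty)\in V^\omega\}$$
has a computable deterministic automaton with $O(\ell)$ states.

Finally, $\Phi(v^\omega)$ is the mass of $\{p\bar s:ps\in V,\ s\in T\}$, again with weight one on barred letters. Proposition 2.2 computes this number and $m$, and Theorem 4.6 gives $c$. ∎

#### 4.2.2 Correctness Proof

We first bound $\Phi$ at every word.

**Lemma 4.7.** We have $\Phi(y)\le mc$ for every $y$, with equality for almost every $y$. Moreover, $c\ge1/m$.

*Proof.* Fix $y$, and let $R=\{r\in\Sigma^*:ry\in V^\omega\}$. Let $P$ consist of those $p\in R$ for which the first factor of $py$ is longer than $p$. By uniqueness of factorizations, $\|P\|=\Phi(y)$, and $R=V^*P$ with unique factorization. For $t<1$, therefore,
$$\|R\|_t=\frac{\|P\|_t}{1-\|V\|_t}.$$
Since
$$\frac{1-\|V\|_t}{1-t}=\sum_{v\in V}\mu(v)(1+t+\dots+t^{|v|-1}),$$
monotone convergence gives
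$$\lim_{t\uparrow1}(1-t)\|R\|_t=\Phi(y)/m. \tag{5}$$

Let $w$ have length $n$, and put $W=V^n\cap w\Sigma^*$. The product $WR$ has unique factorization: if $u\in W$ and $r\in R$, then $u$ consists of the first $n$ factors of $ury$. Since $WR\subseteq w\Sigma^*$,
$$\|W\|_t\,\|R\|_t\le\frac{\mu(w)t^n}{1-t}.$$
Multiply by $1-t$ and apply (5). This gives $\nu([w])\Phi(y)/m\le\mu(w)$ for every $w$. By (2), $\Phi(y)\le mc$.

On the other hand,
$$\int\Phi\,d\mu=\sum_{s\ne\varepsilon}\sigma(s)\mu(s)\,c=\sum_{v\in V}|v|\mu(v)\,c=mc.$$
Equality therefore holds almost everywhere. For $y\in V^\omega$ we have $\varepsilon\in P$, so $1\le\Phi(y)\le mc$. ∎

Periodic words form a countable set, so equality almost everywhere need not apply to any of them. The next lemma gives a condition for equality at an individual word. Call $y$ *tame* if there are $C>0$ and $\theta<1$ such that $N(w)\le C\theta^{|w|}$ for every nonempty factor $w$ of $y$.

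**Lemma 4.8.** If $y$ is tame, then $\Phi(y)=mc$.

*Proof.* For $k\le n$, put $\gamma_{k,n}=\mu(\{x:y[k,n)x\in V^\omega\})$. We first show that, for fixed $k$,
$$\limsup_{n\to\infty}\gamma_{k,n}\le\mathbf 1\bigl(y[k,\infty)\in V^\omega\bigr). \tag{6}$$

Only the case $y[k,\infty)\notin V^\omega$ needs proof. Every $w\in V$ has $N(w)\ge1$, so the factors of $y$ that belong to $V$ have bounded length. By König's lemma, the set
$$E_k=\{i\ge k:y[k,i)\in V^*\}$$
is finite. Let $n>\max E_k$ and suppose that $y[k,n)x\in V^\omega$. The last factor boundary within $y[k,n)$ is at some $i\in E_k$. The next factor is $y[i,n)s$ for a prefix $s$ of $x$. Hence
$$\gamma_{k,n}\le\sum_{i\in E_k}N(y[i,n)),$$
which tends to zero. This proves (6).

Every cylinder has positive measure. By Lemma 4.7, the mean of $\Phi(y[0,n)x)$ over a random $x$ is therefore $mc$. In the sum defining $\Phi$, the terms with $k>n$ contribute
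$$c\sum_{s\ne\varepsilon}\sigma(y[0,n)s)\mu(s)\le N(y[0,n))$$
to this mean. Thus
$$mc\le N(y[0,n))+\sum_{k=1}^n\sigma(y[0,k))\,\gamma_{k,n}.$$
The first term tends to zero. The $k$-th summand is at most $C\theta^k$, because $\sigma\le N$. The reverse Fatou lemma and (6) give $mc\le\Phi(y)$. Lemma 4.7 gives the opposite inequality. ∎

**Example 4.9 (Running example, cont.).** For $V=aD$ we have $m=3$ and $N(a^n)=6\cdot2^{-n}$. The same holds for $\widetilde V$, so $a^\omega$ is tame for both codes.

The only word of $V$ that ends in $a$ is $a$ itself. Thus $\Phi(a^\omega)=1$, and $\mu(V^\omega)=1/3$. For $\widetilde V$ we have $\sigma(a^k)=3\cdot2^{-k}$. Thus $\Phi(a^\omega)=3$, and $\mu(\widetilde V^\omega)=1$.

So far we have not used the grammar. It enters now, to turn the finitely many inequalities of Definition 4.5 into a bound on all factors.

**Lemma 4.10.** Let $v$ be a good word of length $2\ell$. No factor of $v^\omega$ of length at least $\ell$ belongs to any $L_X$, and $v^\omega$ is tame.

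*Proof.* Inserting the fixed words $\alpha_X,\beta_X,u_Y$ into derivations gives
$$w\in L_X\ \Longrightarrow\ N(w)\ge1/K, \tag{7}$$
$$\|\{s:X\Rightarrow^*wYs\}\|\le KN(w),\qquad \|\{p:X\Rightarrow^*pYw\}\|\le KN(w). \tag{8}$$
For example, in the first inequality of (8), each $s$ yields a different context $(\alpha_X,u_Ys\beta_X)$ of $w$ in $V$.

*Complete subtrees.* By (7) and goodness, no factor of $v^\omega$ with length between $\ell$ and $2\ell$ belongs to any $L_X$. A binary derivation tree with a longer yield has a subtree with yield length in this range, found by repeatedly descending to the larger child. This proves the first claim.

*Prefixes and suffixes.* For a nonempty factor $w$ of $v^\omega$, put
$$\pi_X(w)=\|\{s:ws\in L_X\}\|,\qquad \sigma_X(w)=\|\{p:pw\in L_X\}\|.$$
Both are at most $\|L_X\|/\mu(w)$, which is finite.

Suppose that $|w|\ge2\ell$ and $ws\in L_X$. In the derivation tree, follow the path from the root to the last letter of $w$. The starting positions of the nodes on this path go from $0$ to $|w|-1\ge\ell$. Each increase is the yield length of a left sibling. That yield lies inside $w$, so its length is less than $\ell$.

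Some node on the path, labeled $Y$, therefore starts at a position in $[\ell,2\ell)$. It gives decompositions $w=w_1w_2$ and $s=s_1s_2$ with
$$\ell\le|w_1|<2\ell,\qquad X\Rightarrow^*w_1Ys_2,\qquad w_2s_1\in L_Y.$$
There are $g\ell$ choices of $Y$ and $|w_1|$. By (8) and goodness,
$$\pi_X(w)\le\sum_{Y,\,|w_1|}KN(w_1)\pi_Y(w_2)\le\frac12\max_{Y,\,|w_1|}\pi_Y(w_2).$$
Since $|w_2|>|w|-2\ell$, induction on $|w|$ gives $\pi_X(w)\le C_1 2^{-|w|/(2\ell)}$ for a constant $C_1$. The mirror argument gives the same bound for $\sigma_X(w)$, after enlarging $C_1$.

*Arbitrary occurrences.* Let $|w|\ge2$ and $pws\in V$. Consider the lowest node covering this occurrence of $w$. It uses a rule $X\to YZ$, whose two children split $w$ into nonempty parts $w_1w_2$. The terminal contexts of $X$ have total weight at most $N(u_X)\le m/\mu(u_X)$. Therefore
$$N(w)\le\sum_{X\to YZ}N(u_X)\sum_{\substack{w=w_1w_2\\ w_1,w_2\ne\varepsilon}}\sigma_Y(w_1)\pi_Z(w_2)\le C_2\,|w|\,2^{-|w|/(2\ell)}$$
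for a constant $C_2$. As $N$ is also finite on single letters, $v^\omega$ is tame. ∎

*Proof of Theorem 4.6.* The formula follows from Lemmas 4.8 and 4.10. It remains to find a good word. Put
$$\tau(n)=\sum_{u\in V,\ |u|\ge n}|u|\mu(u).$$
Since $m$ is finite, $\|V\|_t$ is finite for some $t>1$ (Lemma A.1). Hence $\tau(n)$ decays exponentially. Counting occurrences of factors gives, for $n\ge1$,
$$\sum_{|w|=n}\mu(w)N(w)=\sum_{u\in V,\ |u|\ge n}(|u|-n+1)\mu(u)\le\tau(n). \tag{9}$$

Draw the $2\ell$ letters of $v$ independently according to $\mu$. A factor of $v^\omega$ with a fixed starting position and a fixed length $n\in[\ell,2\ell]$ uses distinct positions of $v$. Its letters are therefore independent too. By (9) and Markov's inequality, it violates Definition 4.5 with probability at most $2gK\ell\,\tau(\ell)$.

There are $2\ell$ starting positions modulo the period, and $\ell+1$ lengths. The probability that $v$ is not good is thus at most
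$$4gK\ell^2(\ell+1)\tau(\ell), \tag{10}$$
which is less than one for large $\ell$. ∎

**Remark 4.11.** The formula needs unambiguity even on a null set. Take a fair coin and the code $V=\{a,ab,bb\}$. Only words ending in $b^\omega$ have more than one factorization. Here $m=3/2$, $\mu(V^\omega)=2/3$, and $b^\omega$ is tame. Nevertheless, $\Phi(b^\omega)/m=4/3$.

### 4.3 Complexity

We use two results from real algebraic geometry. A solvable system of quadratic equations and inequalities with rational coefficients and size $n$ has a solution of norm at most $2^{2^{n^{O(1)}}}$ [2, Ch. 13]. Sentences over the reals with a fixed number of quantifier blocks are decidable in PSPACE [5, 19].

**Theorem 4.12.** For noncritical instances, deciding whether the satisfaction probability is positive is in PSPACE. Deciding whether it is at least a given rational $\varrho$ is in 2-EXPSPACE.

*Proof.* By Lemmas 3.3 and 4.7, the probability is positive exactly when some $V_j$ has mass one. We have $\|V_j\|<1$ exactly when $x=\Psi_1(x)$ has a nonnegative real solution with $x_S<1$. This is an existential sentence of polynomial size.

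For the second claim, fix $V=V_j$ of mass one. By Lemma A.1, the system
$$x\ge0,\qquad \Psi_t(x)\le x,\qquad z\ge0,\qquad z(t-1)=1$$
is solvable. It has a solution bounded by an integer $H$ that is doubly exponential in the input size. It follows that $\|V\|_{1+1/H}\le H$. The words defining $K$ have at most exponential length, so we may also assume $g,K\le H$. Then
$$\tau(\ell)\le H\max_{n\ge\ell}n(1+1/H)^{-n}.$$
For $\ell=H^2$, expression (10) is at most $H^{O(1)}2^{-H}$. This is less than one once $H$ exceeds an absolute constant. A good word of doubly exponential length therefore exists.

Enumerate words up to this length. Each goodness test, and the final comparison with $\varrho$, involves finite masses of grammars of doubly exponential size. Being the least nonnegative solution of $x=\Psi_1(x)$ is expressible with one universal quantifier block. Each test is thus an $\exists\forall$ sentence of doubly exponential size. ∎

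In particular, almost-sure correctness of a noncritical instance is decidable in PSPACE when the automaton describes the violations.

### 4.4 Boolean Combinations

**Corollary 4.13.** Let $(\mathcal A,\mathcal B_1),\dots,(\mathcal A,\mathcal B_k)$ be instances, each complemented or noncritical. The probability of any Boolean combination of the languages $L(\mathcal B_i)$ can be approximated to any given additive error $\eta>0$.

*Proof.* Proposition 3.1 gives languages $L_1,\dots,L_k$ in one probability space. By (3) and Theorems 4.2 and 4.4, we can compute every $\mu(L_i\cap[w])$. Hence we can compute
$$e_{i,n}=\sum_{|w|=n}\min\{\mu([w]\cap L_i),\ \mu([w]\setminus L_i)\}.$$
Let $C_{i,n}$ be the union of the length-$n$ cylinders in which $L_i$ has conditional probability above $1/2$. Then $e_{i,n}=\mu(L_i\triangle C_{i,n})$, and no union of length-$n$ cylinders is closer to $L_i$.

Borel sets can be approximated in measure by finite unions of cylinders, so $e_{i,n}\to0$. Find $n$ with $\sum_i e_{i,n}<\eta$, and measure the same Boolean combination of the sets $C_{i,n}$. ∎

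**Remark 4.14.** Exact comparison is undecidable already for a union of two specifications, by a standard reduction. Let $W_1,W_2\subseteq\{0,1\}^*$ be deterministic context-free languages, and use the uniform distribution on $\Sigma=\{0,1,\#\}$. Each language $(\{0,1\}^*\setminus W_i)\#\Sigma^\omega$ is deterministic and is complemented by $W_i\#\Sigma^\omega$. Their union has probability one exactly when $W_1\cap W_2=\emptyset$, which is undecidable [16].

## 5 Conclusion

Exact probabilistic model checking is possible for unambiguous pushdown specifications whose stack operations depend on guesses about the future. It suffices to have an unambiguous complement, or recurrent cycles of finite mean length. In both cases the probability is algebraic, as it is for unambiguous languages of finite words.

The remaining case has a cycle language of mass one and infinite mean length, with no complement supplied. With a fair coin, both codes of the running example have mass one and infinite mean length, and their $\omega$-powers have measures $0$ and $1$. We do not know whether the probability is always algebraic or computable in this case.

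For the almost-sure problem, the remaining obstacle can be stated precisely. By (3), and because each $\lambda_j$ is concentrated on $L$, we have $\mu(L)=1$ exactly when $\mu$ is a linear combination of the $\lambda_j$. The rank computation of Theorem 4.2 finds the only possible coefficients. What remains is to verify one identity on all cylinders. This resembles language equivalence of probabilistic pushdown automata [15], whose decidability is, to our knowledge, open.

## A Appendix: Omitted Proofs

### A.1 The Support Decomposition

*Proof of Proposition 3.2.* Add a control bit recording whether $F$ has been visited since the last letter was read. Call a transition *marked* if it reads a letter while this bit is set. The bit is updated deterministically, so unambiguity is preserved. A run is accepting exactly when it takes infinitely many marked transitions.

A position of a run is *pending* if the stack is never lower afterwards. The first position is pending. The part of the run between consecutive pending positions is a *segment*, of one of two forms:

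- a single transition that replaces the top symbol by one or two symbols;
- a *closed support*, which starts by increasing the stack height and ends at the first return to the previous height.

Whether a segment can be executed depends only on the *head*, that is, the state and top stack symbol. Every infinite sequence of segments with matching heads, starting at an initial head, forms a run. The pending positions of that run are exactly the segment boundaries. Thus runs correspond bijectively to such sequences.

Form a multigraph whose edges are segments. A node is a head together with a flag saying whether the incoming segment contains a marked transition. Initial nodes have the flag unset. List the nodes with the flag set as $f_1,\dots,f_k$.

Let $\mathcal U_j$ contain the finite paths from an initial node to $f_j$ in which every earlier visit to $f_j$ is followed by a visit to some $f_i$ with $i<j$. Let $\mathcal V_j$ contain the nonempty paths from $f_j$ to $f_j$ with no intermediate visit to $f_1,\dots,f_j$. Discard the indices for which either set is empty.

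Given an accepting run, let $j$ be the least index such that $f_j$ is visited infinitely often. Cut the run at every visit to $f_j$ that comes after all visits to $f_1,\dots,f_{j-1}$. This is a bijection between accepting runs and
$$\bigsqcup_j\ \mathcal U_j\times\mathcal V_j^{\mathbb N}.$$

Let $U_j$ and $V_j$ be the sets of words read by these paths. All these words are nonempty, because each path contains a marked transition. By unambiguity, distinct elements of the disjoint union read distinct infinite words. This proves uniqueness of factorizations. It also shows that distinct paths in $\mathcal U_j$, or in $\mathcal V_j$, read distinct words.

The standard construction of a grammar from a pushdown automaton [16] has one derivation tree for each computation that pops a given symbol between two given states. The conditions on node sequences above are checked by deterministic automata of polynomial size. Combining the two gives grammars for $U_j$ and $V_j$ with one derivation tree per path. These grammars are unambiguous and constructible in polynomial time. ∎

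**A sufficient condition for noncriticality.** Suppose that the sum of $|w|\mu(w)$ over all closed supports occurring in accepting runs is finite, where $w$ is the word read by the support. Then the instance is noncritical.

Indeed, consider the paths in $\mathcal V_j$. Their proper prefixes ending at a given node have finite total weight: appending one fixed continuation maps them injectively into $\mathcal V_j$, and $\|V_j\|\le1$. The same holds for proper suffixes. Now write $m_j$ as a sum over paths with one distinguished segment, weighted by the number of letters that segment reads. Grouping by the endpoints of the segment gives a finite sum of products of three finite quantities.

### A.2 Exponential Tails

We include a proof of this known property (cf. [4]) in the form used above.

**Lemma A.1.** Let $V\subseteq\Sigma^+$ be nonempty and have an unambiguous grammar. If $\sum_{v\in V}|v|\mu(v)<\infty$, then there are $t>1$ and a nonnegative real vector $x'$ with $\Psi_t(x')\le x'$. In particular, $\|V\|_t<\infty$.

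*Proof.* Put $x_X=\|L_X\|$ and $d_X=\sum_{u\in L_X}|u|\mu(u)$. These numbers are positive and finite, since every nonterminal is useful. Let $A$ be the Jacobian of $\Psi_1$ at $x$, and let $\kappa_X=\sum_{X\to a}\mu(a)$. Splitting derivation trees at the root gives $d=\kappa+Ad$, so
$$\sum_{n\ge0}A^n\kappa\le d.$$

For every nonterminal $Y$ there is an $r$ with $(A^r\kappa)_Y>0$, because $Y$ derives a terminal word. Hence $\sum_n(A^n)_{XY}$ converges for all $X,Y$.

Let $\mathbf 1$ be the all-ones vector and $e=\sum_nA^n\mathbf 1$. Then $Ae=e-\mathbf 1$, and
$$\Psi_1(x+\eta e)=x+\eta e-\eta\mathbf 1+O(\eta^2).$$
For small $\eta>0$, the vector $x'=x+\eta e$ therefore satisfies $\Psi_1(x')<x'$ in every coordinate. By continuity, $\Psi_t(x')\le x'$ for some $t>1$. The least fixed point of the monotone map $\Psi_t$ is then at most $x'$. ∎
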